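# Monadic inf-Datalog with Fixed Alternation in Sublinear Space. Application to the Modal μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foustoucos and Guessarian showed that a Monadic inf-Datalog program with $I$ IDB predicates and $k$ alternating blocks of fixed points can be evaluated on a database with $n$ elements in space $O(nI)$. We prove that, for every fixed $k$, deterministic space
$$O\big((nI)^{1-1/(4k-1)}\,(\ell\log m)^{k+4}\big)$$
suffices, where $m$ is the input length and $\ell$ bounds the number of variables in a rule. Every fixed program therefore has polynomially sublinear space complexity in $n$. Up to factors polylogarithmic in the input length, it follows that

1. parity games with $N$ vertices and a fixed number $k$ of priorities can be solved in space $N^{1-1/(4k-1)}$, and
2. a Modal μ-calculus formula $f$ of fixed alternation depth $d$ can be checked on a structure with $n$ states in space $(n|f|)^{1-1/(4d+3)}$.

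The improvement concerns space only: the algorithm does not run in polynomial time.

## 1 Introduction

To check a formula of the Modal μ-calculus on a finite Kripke structure, one computes nested least and greatest fixed points over sets of states. The usual algorithms keep the current approximations in memory, at a cost of at least one bit per state. This paper shows that less memory is enough.

We work with Monadic inf-Datalog, the extension of Monadic Datalog by greatest fixed points introduced in [11]. Foustoucos and Guessarian [10] evaluate a program with $I$ IDB predicates and a fixed number $k$ of alternating blocks in space $O(N)$, where $N=nI$ is the number of ground IDB atoms. Their time bound is a polynomial whose degree grows with $k$.

The time bound has since been greatly improved. Quasi-polynomial algorithms for parity games [14, 18] extend to nested fixed points [2, 15]. A nearly quadratic number of evaluations of the underlying operator suffices [12]. Polynomial-time algorithms for parity games have recently been derived from work of OpenAI [5, 8].

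For space, the best general bound we know of for fixed $k$ is still $O(N)$. The space-efficient algorithm of [15], for instance, stores $O(\log k)$ sets of vertices. Smaller bounds are known in special cases, among them CTL [17], games of bounded treewidth [9], and acyclic circuits, which Williams [23] evaluates in roughly square-root space using the method of Cook and Mertz [6].

We lower the exponent of $N$ below 1 for every fixed $k$, with no restriction on the database. The main difficulty is alternation. Already for $k=2$, a black-box algorithm may need $\Omega(N^2/\log N)$ evaluations of the operator [19]. Even a square-root space simulation of such an algorithm would give no polynomial saving.

Our algorithm instead searches exhaustively for small self-supporting sets of atoms. The size of these sets depends on the nesting level. Outer levels search for larger sets and change few atoms, while inner levels search for smaller sets and change many atoms. At every level the product of the two quantities is polynomially smaller than $N^2$. We then run this algorithm, without storing its sets, in space about the square root of that product.

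## 2 Definitions

Space is measured in bits on the work tapes of a deterministic Turing machine with read-only input and write-only output. The number $k\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it.

**Definition 1.** A *Monadic inf-Datalog program with $k$ blocks* is a Datalog program whose IDB predicates have arity at most one and are partitioned into blocks $\Phi_1,\dots,\Phi_k$. The blocks are alternately least and greatest fixed points, beginning with either kind. Block $\Phi_1$ is innermost and $\Phi_k$ is outermost. Only EDB predicates may be negated.

In the terminology of [10], such a program has $k-1$ alternations. Predicates computed as greatest fixed points carry an overline.

**Example 2.** Let a database describe a game. A fact $or(x,y)$ lets the first player move from $x$ to $y$. A fact $and(x,y,z)$ lets her offer the opponent a choice between $y$ and $z$. Consider the program
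$$\begin{aligned}
\overline\varphi(x)&\leftarrow \theta(x)\\
\theta(x)&\leftarrow or(x,y),\psi(y) &\qquad \psi(x)&\leftarrow\theta(x)\\
\theta(x)&\leftarrow and(x,y,z),\psi(y),\psi(z) & \psi(x)&\leftarrow p(x),\overline\varphi(x)
\end{aligned}$$
with $\Phi_1=\{\theta,\psi\}$ and $\Phi_2=\{\overline\varphi\}$. It computes the positions from which she can force infinitely many visits to $p$. Theorem 6 evaluates it in space $O(n^{6/7}\log^6 n)$.

**Definition 3.** A *ground system* consists of a set $V=\{1,\dots,N\}$ of atoms, a partition of $V$ into alternately least and greatest blocks $V_1,\dots,V_k$, and a set of rules. Each rule has a head in $V$ and a body contained in $V$. Atoms of $V_j$ have *rank* $j$, and $V_{>j}$, $V_{\le j}$, $V_{<j}$ have the obvious meaning.

Let $T(X)$ be the set of heads of rules whose body is contained in $X$. For $Z\subseteq V_{>j}$ define
$$S^0(Z)=Z,\qquad S^j(Z)=S^{j-1}(Z\cup Y^*),$$
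where $Y^*$ is the least or greatest fixed point, according to the kind of $V_j$, of the monotone map
$$Y\longmapsto T\big(S^{j-1}(Z\cup Y)\big)\cap V_j .$$
The *solution* of the system is $S^k(\emptyset)$.

For $\Lambda\ge\log_2(N+3)$, the system is *$\Lambda$-presented* if its rules have names of $O(\Lambda)$ bits and the following can be computed from the input in space $O(\Lambda^2)$: the rank of an atom, whether a string names a rule, the head of a rule, and whether an atom belongs to the body of a rule.

A program and a database give a ground system on the ground IDB atoms, so $N\le nI$. Its rules are the instances of program rules whose EDB literals hold, with those literals deleted. Its solution is the set of answers to all queries of the program. Suppose that the input, which lists the domain, has length $m$, and that each rule has at most $\ell\ge1$ variables. An instance is named by a rule and an assignment, so the system is $\Lambda$-presented with $\Lambda=O(\ell\log m)$.

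We treat truth and falsity symmetrically, as *side* 0 and *side* 1. Let $W_0$ be the solution and $W_1=V\setminus W_0$. Put
$$T_0=T,\qquad T_1(X)=V\setminus T(V\setminus X).$$
Thus $v\in T_1(X)$ exactly when the body of every rule with head $v$ meets $X$.

Let $\pi_j=0$ if $V_j$ is a least block and $\pi_j=1$ otherwise, and put $\pi_0=1-\pi_1$. A *cycle* is a nonempty closed walk. A cycle whose highest rank is $j$ is *forbidden* to side $\pi_j$.

**Definition 4.** A set $D\subseteq V$ is a *$\rho$-dominion over $A$* if there is a graph $E\subseteq D\times D$ with no cycle forbidden to $\rho$ such that
$$v\in T_\rho(A\cup E(v))\quad\text{for every }v\in D.$$
Here $E(v)$ is the set of successors of $v$.

The next lemma collects standard facts about positional strategies [7] and progress measures [13]. It is proved in the Appendix.

**Lemma 5.**

(a) A $\rho$-dominion $D$ over $A$ is a $\rho$-dominion over every superset of $A$. The set $D\setminus A$ is also a $\rho$-dominion over $A$.

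(b) If $D$ is a $\rho$-dominion over $A$ and $D'$ is one over $A\cup D$, then $D\cup D'$ is one over $A$.

(c) Let $A\cap H=\emptyset$. A $\rho$-dominion over $A$ that avoids $H$ is disjoint from every $(1-\rho)$-dominion over $H$ that avoids $A$.

(d) $W_\rho$ is a $\rho$-dominion over $\emptyset$.

(e) Fix $\rho$ and $D$. For maps $h=(h_1,\dots,h_k)$ from $D$ to $\{0,\dots,|D|\}$, let $E_h$ consist of the pairs $(v,u)\in D\times D$ such that, for every $i$ with $\pi_i=\rho$ and $u,v\in V_{\le i}$, we have $h_i(v)\ge h_i(u)$, strictly if $v\in V_i$. Then $E_h$ has no cycle forbidden to $\rho$, and every graph on $D$ without such a cycle is contained in some $E_h$.

## 3 Space complexity of Monadic inf-Datalog

**Theorem 6.** *Fix $k\ge1$. The solution of a $\Lambda$-presented ground system with $N$ atoms and $k$ blocks can be computed in space*
$$O\big(N^{1-1/(4k-1)}\Lambda^{k+4}\big).$$
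*In particular, let $P$ be a Monadic inf-Datalog program with $k$ blocks, $I$ IDB predicates and at most $\ell\ge1$ variables per rule. On a database with $n$ elements, all queries defined by $P$ can be evaluated in space*
$$O\big((nI)^{1-1/(4k-1)}(\ell\log m)^{k+4}\big),$$
*where $m$ is the total length of the program and the database.*

The proof occupies Sections 3.1–3.3. Let $g\ge2$ be the least power of two with $g^{4k-1}\ge N$, and put
$$M=g^{4k-1},\qquad r=g^{4k-2},\qquad L=(\log_2M)^k,$$
$$s_j=g^{2k+2j-3}\quad(1\le j\le k+1),\qquad c_j=g^{2k-2j+1}\quad(1\le j\le k).$$
Then $M=O(N)$, $r=O(N^{1-1/(4k-1)})$ and $s_{k+1}=M$. The $s_j$ increase with $j$ and the $c_j$ decrease. For $1\le j\le k$,
$$c_j\le s_j\le r,\qquad s_jc_j=r,\qquad s_{j+1}c_j=M^2/r.\tag{1}$$
Level $j$ will search for dominions of size about $s_j$ and record its results in pieces of size $c_j$.

### 3.1 An algorithm on sets

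The algorithm combines several ideas from parity games. Exhaustive search for small dominions is due to Jurdziński, Paterson and Zwick [16]. Recursion with bounds on the sizes of dominions is due to Parys; see [18], and [2, 15] for versions guided by two trees. Our trees are truncations of those of Jurdziński and Lazić [14]. Retaining information between recursive calls goes back to [4], and was used for symmetric algorithms in [22].

For a power of two $p$, define a list $\mathcal L_j(p)$. It is empty if $p\le s_j$, and otherwise
$$\mathcal L_j(p)=\mathcal L_j(p/2),\ p,\ \mathcal L_j(p/2).$$
Its entries exceed $s_j$. For $p\le M$ their sum is at most $p\log_2M$. The list has the following property:

> $(*)$ If $a_1,\dots,a_q>s_j$ have sum at most $p$, then $\mathcal L_j(p)$ has a subsequence $p_1,\dots,p_q$ with $p_i\ge a_i$ for all $i$.

Indeed, if $q>0$ then $p>s_j$. Take the first index at which the partial sum exceeds $p/2$, or the last index if there is none, and match it with the middle entry. The terms on each side of it have sum at most $p/2$, so induction applies.

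We build two ordered trees whose nodes have a *level* and a *size*. The roots have size $M$ and levels $k$ and $k-1$. A node of level $j\ge2$ and size $p$ has children of level $j-2$, with sizes listed by $\mathcal L_j(p)$. Nodes of level at most 1 are leaves. Every non-root node $e$ has a global set variable $Z_e$, initially empty.

Let $\mathrm{Small}_j(A,H)$ be the union of all $\pi_j$-dominions over $A$ that avoid $H$ and have at most $2s_j$ atoms.

In the procedure below, $e$ has level $j$ and $o$ has level $j-1$. The local variable $A$ holds the atoms currently assigned to side $\pi_j$, and $H$ holds those assigned to the other side.

> **Solve**$(j,e,o,A,H)$
>
> 1. Close.
> 2. For each child $e'$ of $e$, in order:
>    - (a) $X:=\mathrm{Solve}\big(j-1,\ o,\ e',\ H\cup((V_j\cup Z_{e'})\setminus A),\ A\big)$;
>    - (b) $A:=V\setminus X$ and $Z_{e'}:=Z_{e'}\cup X$;
>    - (c) Close.
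> 3. Return $A$.
>
> **Close** repeats the round "$\Delta:=\mathrm{Small}_j(A,H)\setminus A$; $A:=A\cup\Delta$" until it has completed a round with $|\Delta|\le s_j$.

The main call has $j=k$, the two roots, and $A=H=\emptyset$. A direct induction shows that, in every call, $A$ only grows, $A\cap H=\emptyset$, and $V_{>j}\subseteq A\cup H$.

**Lemma 7.** *The main call returns $W_{\pi_k}$.*

*Proof.* We first establish a property of Close:

> $(**)$ After Close, $A$ contains every $\pi_j$-dominion $K$ over $A$ that avoids $H$ and has at most $s_j$ atoms.

Let the last round change $A^-$ into $A=A^-\cup\Delta$. By Lemma 5(a,b), $\Delta$ is a $\pi_j$-dominion over $A^-$, and hence so is $\Delta\cup K$. This set avoids $H$ and has at most $2s_j$ atoms. It is therefore contained in $\mathrm{Small}_j(A^-,H)\subseteq A$.

*Sets attached to the nodes.* For the analysis only, we attach two sets $B_e,D_e$ to each node $e$. If $e$ has level $j$, then $D_e$ is a $\pi_j$-dominion over $B_e$, and $|D_e|$ is at most the size of $e$. A root of level $j$ gets $B_e=\emptyset$ and $D_e=W_{\pi_j}$, as Lemma 5(d) permits.

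Suppose that $e$, of level $j\ge1$, has received its sets. Take a graph witnessing that $D_e$ is a dominion and restrict it to $D_e\cap V_{\le j}$. List its strongly connected components $K_1,\dots,K_q$ so that no edge leads to a later component. Then $K_i$ is a $\pi_j$-dominion over
$$C_i=B_e\cup(D_e\cap V_{>j})\cup K_1\cup\dots\cup K_{i-1}.$$

Call $K_i$ *large* if $|K_i|>s_j$. A component with more than one atom avoids $V_j$, since otherwise it would contain a forbidden cycle. In particular, no component is large when $j=1$.

By $(*)$, the large components can be matched, in order, with children of $e$ of sufficient size. The child $e'$ matched with $K_i$ gets $B_{e'}=C_i$ and $D_{e'}=K_i$. Unmatched children get two empty sets. All these sets are fixed before the algorithm runs.

*The invariant.* Say that a call is *proper* if, at its start,
$$B_e\subseteq A,\qquad D_e\cap H=\emptyset,\qquad B_o\subseteq H,\qquad D_o\cap A=\emptyset,$$
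and $Z_u\cap D_u=\emptyset$ for every non-root node $u$. We prove by induction on $j$ that a proper call preserves the condition on the $Z_u$ and returns a set that contains $D_e$ and avoids $D_o$.

Follow the execution of the call. By Lemma 5(a,c), Close preserves $D_o\cap A=\emptyset$.

Initially $B_e\cup(D_e\cap V_{>j})\subseteq A$, because $D_e$ avoids $H$ and $V_{>j}\subseteq A\cup H$. By $(**)$, after each Close the first component not contained in $A$, if there is one, is large.

Consider the call made for a child $e'$. Assume that the calls for earlier children were proper and have put their matched components into $A$. The two conditions on $o$ hold for the new call, since $B_o\subseteq H$ and $D_o\cap A=\emptyset$. The two conditions on $e'$ are
$$B_{e'}\subseteq A,\qquad D_{e'}\cap\big(H\cup((V_j\cup Z_{e'})\setminus A)\big)=\emptyset .$$
They are trivial if $e'$ is unmatched. Suppose that $e'$ is matched with $K_i$. All earlier large components lie in $A$ and Close has just been executed, so $C_i\subseteq A$. Moreover $K_i$ avoids $H$, $V_j$ and $Z_{e'}$. Thus the new call is proper.

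By induction, its result $X$ contains $D_o$ and avoids $D_{e'}$. Step 2(b) therefore puts $D_{e'}$ into $A$, keeps $A$ disjoint from $D_o$, and keeps $Z_{e'}$ disjoint from $D_{e'}$.

After the last Close, $A$ contains every large component, hence every component, hence $D_e$. This argument includes the base case $j=1$, in which there are no children and no large components.

The main call is proper. Its result contains $W_{\pi_k}$ and avoids the complement of $W_{\pi_k}$. ∎

### 3.2 Counting the changes

For a call $\gamma$, let $U_\gamma$ be the set of atoms that $\gamma$ has added to its variable $A$ so far. We call the $U_\gamma$ and the $Z_e$ the *basic sets*. They start empty and only grow. We give *capacity* $c_j$ to $U_\gamma$ when $\gamma$ has level $j$, and to $Z_e$ when $e$ has level $j-1$.

An *update* is a round of Close or one of the two assignments in step 2(b). It adds a set $\Delta$ of new atoms to one basic set, say of capacity $c$. Cut $V$ greedily into at most $|\Delta|/c+1$ intervals, each containing at most $c$ atoms of $\Delta$. The intersections of $\Delta$ with these intervals are the *pieces* of the update.

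**Lemma 8.** *The whole execution produces $O(rL)$ pieces.*

*Proof.* Let $n_i$ be the number of nodes of level $i$. Their sizes have sum at most $ML$. Hence
$$n_k=n_{k-1}=1,\qquad n_i\le ML/s_{i+2}\quad(0\le i\le k-2).$$
A call is determined by its two nodes, since they determine all its ancestors. So the number of calls is
$$O\big((ML/s_2)^2\big)=O(rL^2/g^2)=O(r).$$
The last step uses $\log_2M=(4k-1)\log_2g$.

An atom is *free* in a call if it lies outside $A\cup H$ at the start of that call. Let $P_j$ be the total number of free atoms, summed over all calls of level $j$. Then $P_k=N$.

Let $v$ be free in a call made in step 2(a). At that moment $v$ is outside $Z_{e'}$ and outside the caller's $A\cup H$. In step 2(b) it enters either $Z_{e'}$ or the caller's $A$. The first event happens at most once for each pair $(v,e')$. The second happens at most once for each free atom of the caller. Consequently, for $j\ge2$,
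$$P_{j-1}\le P_j+Nn_{j-2}\le P_j+M^2L/s_j .$$
It follows that $P_j=O(M^2L/s_{j+1})$ for all $j$.

The final sizes of the basic sets of capacity $c_j$ have sum at most $P_j+Nn_{j-1}=O(M^2L/s_{j+1})$. By (1), dividing by $c_j$ gives $O(rL)$. This bounds the sum of the terms $|\Delta|/c$.

It remains to count the updates. There are $O(r)$ executions of step 2(b) and of Close. At level $j$, every round of Close except its last adds more than $s_j\ge c_j$ atoms. There are at most $P_j/c_j=O(rL)$ such rounds. ∎

### 3.3 Running the algorithm without storing its sets

We need two more lemmas. The first applies the polynomial approximation of Razborov and Smolensky [20, 21], with the short seeds of [1]. We write $[\,\cdot\,]$ for a truth value in $\mathbb F_2$.

**Lemma 9.** *Let $1\le j\le k$ and $1\le q\le2^{O(\Lambda)}$. There are polynomials $p_{v,\xi}$ over $\mathbb F_2$ in the variables $[u\in A]$ and $[u\in H]$, indexed by atoms $v$ and seeds $\xi$ of $O(s_j\Lambda^2)$ bits, with the following properties.*

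- *Their degree is $O(s_j\Lambda^3)$.*
- *Given access to the variables, they can be evaluated in space $O(s_j\Lambda^2)$.*
- *For each fixed $A,H$, with probability at least $1-1/q$ over $\xi$, we have $p_{v,\xi}(A,H)=[v\in\mathrm{Small}_j(A,H)]$ for all $v$.*

*Proof.* We first approximate an OR of bits $z_0,\dots,z_{2^a-1}$. Choose $\alpha,\beta$ uniformly in $\mathbb F_{2^{a+1}}$, and put
$$\lambda(z)=\Big\langle\beta,\sum_i z_i\alpha^i\Big\rangle,$$
using the inner product of coordinate vectors over $\mathbb F_2$. This is a linear form in $z$. If $z\ne0$, the sum is nonzero with probability at least $1/2$, so $\lambda(z)=1$ with probability at least $1/4$.

With $3b$ independent forms, the polynomial $1+\prod_{i\le3b}(1+\lambda_i(z))$ equals the OR of any fixed $z$ except with probability $2^{-b}$. It has degree at most $3b$ and a seed of $O(ab)$ bits. It can be evaluated in additional space $O(a+\log b)$. An AND is treated by complementation.

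Next we write $\mathrm{Small}_j$ as a formula of depth three. A *certificate* consists of a set $D$ of at most $2s_j$ atoms, maps $h$ as in Lemma 5(e) for $\rho=\pi_j$, and, if $\pi_j=0$, a rule with head $u$ for each $u\in D$. It has $O(s_j\Lambda)$ bits. It is *valid* if $D$ avoids $H$ and the following holds for every $u\in D$:

- if $\pi_j=0$, every atom of the chosen body that is outside $E_h(u)$ belongs to $A$;
- if $\pi_j=1$, every rule with head $u$ whose body avoids $E_h(u)$ has a body that meets $A$.

By Lemma 5(e) and monotonicity, $v\in\mathrm{Small}_j(A,H)$ if and only if some valid certificate has $v\in D$. Validity is a conjunction of tests of the forms "$u\in A$", "$u\notin H$" and "this body meets $A$". There are only $2^{O(\Lambda)}$ different tests.

Approximate each gate as above, using one seed for all gates in a layer:

| Layer | Number of gates | $a$ | $b$ |
|---|---|---|---|
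| OR: a body meets $A$ | $2^{O(\Lambda)}$ | $O(\Lambda)$ | $O(\Lambda)$ |
| AND: a certificate is valid | $2^{O(s_j\Lambda)}$ | $O(\Lambda)$ | $O(s_j\Lambda)$ |
| OR: a valid certificate contains $v$ | $N$ | $O(s_j\Lambda)$ | $O(\Lambda)$ |

In each layer, choose $b$ so that $2^b$ is at least $3q$ times the number of gates. By the union bound, with probability at least $1-1/q$ no gate errs on its exact input. In that case the composed polynomials are correct.

The degrees multiply to $O(s_j\Lambda^3)$, and the seed lengths add up to $O(s_j\Lambda^2)$. Nested loops over certificates, tests and atoms give the space bound. ∎

The second lemma is a variant of the Cook–Mertz procedure [6], applied to blocks of a computation as in [23]. Its proof is in the Appendix.

Let $x_1,\dots,x_t$ be bit strings of given lengths $b_1,\dots,b_t\in\{1,\dots,w\}$. Call a set $J$ of indices *light* if $\sum_{i\in J}b_i\le w$. A function of these strings has *width $w$* if it is a bitwise sum modulo 2 of functions that each depend only on a light set of arguments. The number of summands is unrestricted.

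**Lemma 10.** *Suppose that $x_i=f_i(x_1,\dots,x_{i-1})$ for each $i$, where $f_i$ has width $w$. Suppose that, given $i$, the function $f_i$ can be evaluated in space $\sigma$ whenever its nonzero arguments form a light set and are listed explicitly. Then $x_t$ can be computed in space $O(\sigma+(t+w)\log(t+w))$.*

*Proof of Theorem 6.* We simulate Solve, keeping its control stack but none of its sets. A node is named by its path from the root, so nodes and calls have names of $O(\Lambda)$ bits.

*Expressing the local variables.* Unfold the arguments in step 2(a) along the stack. For a call of level $j$, this expresses $[v\in A]$ and $[v\in H]$ in terms of the rank of $v$ and its membership in at most $2k$ basic sets. These are the sets $U_\gamma$ of the call and its ancestors, and the sets $Z_{e'}$ selected by the ancestors. The sets belonging to or selected by an ancestor do not change while that ancestor is suspended, so their current values may be used.

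All these basic sets have capacity at most $c_j$. Indeed, the calls concerned have level at least $j$, and the nodes concerned have level at least $j-1$.

The returned set $X$ in step 2(b) is the final $A$ of the child call, so it has an expression of the same kind. For both updates in that step, we use the values of the basic sets at the moment of return.

*Records.* For each piece we keep a record of $O(\Lambda)$ bits containing:

- the kind of update, the call, and the child node if there is one;
- the number of pieces that existed when the operands of the update were read;
- the interval defining the piece.

The record does not list the atoms of the piece. At any moment, a basic set is the disjoint union of the pieces added to it so far. The records therefore determine all pieces, by induction.

It is enough to give a procedure that decides, from a list of records, whether the last piece is empty. To test $v\in\Delta$ during an update, we append a temporary record with interval $\{v\}$ and use that procedure. Scanning $V$ in this way gives $|\Delta|$ and the intervals of the permanent records. The final answer is read in the same way, using a temporary record for the intersection of $\{v\}$ with the main call's $A$. We complement it if $\pi_k=1$. By Lemma 8, the list always has length $t=O(rL)$.

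*Encoding the pieces.* Identify the atoms with distinct nonzero elements of a field of characteristic 2 and size $O(N)$. Encode a piece $Y$ of capacity $c$ by the usual BCH syndrome
$$\mathrm{code}_c(Y)=\sum_{v\in Y}(v,v^2,\dots,v^{2c}),$$
which has $O(c\Lambda)$ bits. Two distinct sets of size at most $c$ have distinct codes, because their symmetric difference gives at most $2c$ linearly independent Vandermonde columns.

Let $\mathrm{dec}_c(x)$ be the set of size at most $c$ with code $x$, or $\emptyset$ if there is none. Exhaustive search computes it in space $O(c\Lambda)$.

*The functions $f_i$.* Fix a list of $t$ records. Choose one seed for each level, as in Lemma 9 with $q=4t$. We define $f_i$ on arbitrary strings $x_1,\dots,x_{i-1}$ of the appropriate lengths by following record $i$.

1. Express membership of $u$ in a basic set as the sum modulo 2 of the bits $[u\in\mathrm{dec}(x_a)]$, over the relevant earlier pieces $a$ of that set.
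2. Express the operands of the update as polynomials of degree at most $2k$ in these sums.
3. Form the polynomial $\delta_v$ for $[v\in\Delta]$. In a round of Close, use $p_{v,\xi}$ in place of $[v\in\mathrm{Small}_j(A,H)]$.
4. Return $\sum_v\delta_v\cdot(v,\dots,v^{2c})$, where $v$ ranges over the recorded interval and $c$ is the capacity.

Consider the degree in the bits $[u\in\mathrm{dec}(x_a)]$, each of which depends on a single string. For a round of Close at level $j$, the degree is $O(s_j\Lambda^3)$, and the strings involved have length $O(c_j\Lambda)$. By (1), every monomial depends on strings of total length
$$O(s_jc_j\Lambda^4)=O(r\Lambda^4).$$
For every other record the degree is $O(1)$, and all strings have length $O(r\Lambda)$. Thus all the $f_i$ have width $w$ for some $w=O(r\Lambda^4)$.

On a light list of nonzero arguments, steps 1–4 can be carried out in space $O(w)$, recomputing each bit when it is needed. No polynomial has to be expanded.

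*Removing the seeds.* For given seeds, let $x_i=f_i(x_1,\dots,x_{i-1})$ for all $i$. The true pieces depend only on the records and not on the seeds. Apply Lemma 9 to the true operands of each record. With probability at least $3/4$, every use of $p_{v,\xi}$ is correct on those operands. In that event, induction on $i$ shows that $x_i$ is the code of the true $i$th piece.

We enumerate all choices of seeds, compute $x_t$ for each by Lemma 10, and take the majority answer to the question "$x_t=0$?". This decides exactly whether the last piece is empty.

*Space.* The records take $O(t\Lambda)$ bits. The seeds and the majority counter take $O(r\Lambda^2)$ bits. Lemma 10 uses $O((t+w)\Lambda)$ bits, which are reused from one test to the next. Since $L=O(\Lambda^k)$, the total is
$$O(r\Lambda^{k+1}+r\Lambda^5)=O\big(N^{1-1/(4k-1)}\Lambda^{k+4}\big).$$
Lemma 7 gives correctness. The statement about programs follows from the grounding described in Section 2. ∎

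### 3.4 Games and model checking

Consider closed μ-calculus formulas in positive normal form, with each variable bound once. A *dependency chain* is a sequence of variables, each occurring free in the fixed point subformula that binds the next. A formula has *alternation depth at most $d$* if every such chain changes between $\mu$ and $\nu$ at most $d-1$ times.

**Corollary 11.** *Fix $k,d\ge1$, and let $m$ denote the input length.*

1. *The winning regions of a parity game with $N$ vertices and priorities among $k$ consecutive integers can be computed in space $O(N^{1-1/(4k-1)}\log^{k+4}m)$.*
2. *The states of an $n$-state Kripke structure that satisfy a formula $f$ of alternation depth at most $d$ can be computed in space $O((n|f|)^{1-1/(4d+3)}\log^{d+5}m)$.*

*Neither statement restricts the number of edges.*

*Proof.* 1. We use the convention that Even wins an infinite play if the highest priority seen infinitely often is even, and that a player who cannot move loses.

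Take the vertices as atoms, with blocks ordered by priority and least blocks for odd priorities. A vertex of Even has one rule for each successor, with that successor as its body. A vertex of Odd has one rule, whose body is its set of successors. This system is $O(\log m)$-presented.

By Lemma 5(d), Even can keep every play from $W_0$ on the edges of a graph in which all cycles have even highest priority, and she is never stuck. So she wins from $W_0$. Symmetrically, Odd wins from $W_1$. Now apply Theorem 6.

2. Use the standard model checking game on pairs of a state and a subformula [3]. Even wins from such a pair exactly when the state satisfies the subformula, provided that priorities are even for $\nu$-variables, odd for $\mu$-variables, nonincreasing along dependency chains, and 0 at all other positions.

Let $a(X)\le d-1$ be the largest number of changes on a chain starting at $X$. Give $X$ whichever of $a(X)$ and $a(X)+1$ has the required parity. These priorities satisfy the conditions and lie in $\{0,\dots,d\}$. They can be computed by graph reachability in space $O(\log^2m)$. The system built in part 1 is therefore $O(\log m)$-presented, and Theorem 6 applies with $k=d+1$. ∎

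## 4 Conclusion

For fixed $k$ and a bounded number of variables per rule, the space bound $O(nI)$ of [10] can be replaced by $(nI)^{1-1/(4k-1)}$ times a polylogarithm of the input length. The exponents for one, two and three blocks are $2/3$, $6/7$ and $10/11$. The algorithms of [2, 10, 14, 15] all store at least one full set of atoms. Ours never does.

Those algorithms are much faster. Our only time bound is exponential in the space used. Evaluating a Boolean circuit of fan-in two is a query of a fixed Monadic Datalog program, so polynomial time together with our space bound would give the same combination for circuit evaluation. We do not know how to achieve this.

We also leave open whether one exponent below 1 works for all $k$. Our proof needs a polynomial gap between $s_j$ and $s_{j+1}$ at every level, and it gives no sublinear bound for unrestricted alternation.

## 6 Appendix

### 6.1 Proof of Lemma 5

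(a) The first claim follows from monotonicity of $T_\rho$. For the second, restrict the graph to $D\setminus A$. This leaves each set $A\cup E(v)$ unchanged.

(b) Let $E,E'$ be the two graphs. Give $v\in D$ the successors $E(v)$, and give $v\in D'\setminus D$ the successors $E'(v)\cup D$. No edge leaves $D$, so every cycle is a cycle of $E$ or of $E'$.

(c) Let the dominions be $D,D'$, with graphs $E,E'$, and suppose that $v\in D\cap D'$. Then
$$v\in T_\rho(A\cup E(v))\cap T_{1-\rho}(H\cup E'(v)).$$
By duality and monotonicity, the sets $A\cup E(v)$ and $H\cup E'(v)$ intersect. The hypotheses force any common atom to lie in $E(v)\cap E'(v)$, and hence in $D\cap D'$. Repeating the argument gives a cycle common to $E$ and $E'$. That cycle is forbidden to one of the two sides, a contradiction.

(d) We show by induction on $j$ that $S^j(Z)\setminus Z$ is a 0-dominion over $Z$, for every $Z\subseteq V_{>j}$. For $j=0$ this set is empty.

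For $j\ge1$ and $Y\subseteq V_j$, put $G(Y)=S^{j-1}(Z\cup Y)\cap V_{<j}$. This set is monotone in $Y$ and, by induction, is a 0-dominion over $Z\cup Y$. We have $S^j(Z)\setminus Z=Y^*\cup G(Y^*)$.

Suppose that $V_j$ is a greatest block. Keep the edges of $G(Y^*)$ and add all edges into and out of $Y^*$ within $Y^*\cup G(Y^*)$. The fixed point equation gives the required condition at the atoms of $Y^*$. Every new cycle has highest rank $j$, so it is not forbidden to side 0.

Suppose that $V_j$ is a least block, with approximations $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$. Put $D_i=Y_i\cup G(Y_i)$. Then $D_0$ is a 0-dominion over $Z$. The set $Y_{i+1}$, with no edges, is one over $Z\cup D_i$, and $G(Y_{i+1})$ is one over $Z\cup Y_{i+1}$. By (a) and (b), each $D_i$ is a 0-dominion over $Z$. The sequence reaches $Y^*\cup G(Y^*)$.

This proves the claim for $W_0$. The argument used only monotonicity of $T_0$. Complementation exchanges $T_0$ with $T_1$ and least with greatest fixed points, which gives the claim for $W_1$.

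(e) Suppose that a cycle of $E_h$ has highest rank $i$ with $\pi_i=\rho$. Along it, $h_i$ never increases and decreases at least once, which is impossible.

Conversely, let $E$ have no forbidden cycle. For $v\in D\cap V_{\le i}$, let $h_i(v)$ be the number of atoms of rank $i$ reachable from $v$ by a possibly empty path inside $D\cap V_{\le i}$. Put $h_i=0$ elsewhere. An edge $(v,u)$ inside $V_{\le i}$ gives $h_i(v)\ge h_i(u)$. If moreover $\pi_i=\rho$ and $v\in V_i$, then $v$ is not reachable from $u$ inside $V_{\le i}$, so the inequality is strict. Hence $E\subseteq E_h$. ∎

### 6.2 Proof of Lemma 10

*A computable decomposition.* For a tuple $y$ of strings, let $y^{J}$ be obtained by setting the strings outside $J$ to zero. For $J\subseteq\{1,\dots,i-1\}$, define
$$f_{i,J}(y)=\sum_{J'\subseteq J}f_i(y^{J'})\pmod 2 .$$
This function depends only on the arguments in $J$. Möbius inversion gives $f_i=\sum_Jf_{i,J}$.

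If $J$ is not light, each summand in a width-$w$ expression of $f_i$ ignores some argument in $J$. Its contributions to $f_{i,J}$ then cancel in pairs. Hence
$$x_i=\sum_{J\text{ light}}f_{i,J}(x_J),\tag{2}$$
where $x_J$ is the concatenation of the strings indexed by $J$, in decreasing order of index. Write $b_J$ for its length. For light $J$, the function $f_{i,J}$ can be evaluated in space $O(\sigma+(t+w)\log(t+w))$.

*Interpolation.* Let $\mathbb F$ be a field of characteristic 2 with $w+1<|\mathbb F|=O(w)$. For light $J$, the multilinear extension of $f_{i,J}$ is
$$\widehat f_{i,J}(z)=\sum_{y\in\{0,1\}^{b_J}}f_{i,J}(y)\prod_{a=1}^{b_J}(1+y_a+z_a).$$
It has degree at most $w$, and it can be evaluated within the same space bound by enumerating $y$.

The sum $\sum_{\omega\in\mathbb F^*}\omega^a$ equals 1 for $a=0$ and equals 0 for $1\le a\le w$. We obtain the identity used by Cook and Mertz: for every $\tau\in\mathbb F^{b_J}$,
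$$\sum_{\omega\in\mathbb F^*}\widehat f_{i,J}(\omega\tau+x_J)=f_{i,J}(x_J).\tag{3}$$

*The procedure.* We use two global arrays, each of $w$ field elements. If $Q$ is one of them, $Q'$ denotes the other. For $a+b_i\le w$, the procedure $\mathrm{Add}(i,Q,a)$ is to add the bits of $x_i$ to positions $a+1,\dots,a+b_i$ of $Q$. It must leave every other entry of both arrays unchanged, whatever their initial contents.

> **Add**$(i,Q,a)$. For each $\omega\in\mathbb F^*$: multiply $Q'$ by $\omega$, run $\mathrm{Walk}(i-1,\emptyset)$, and divide $Q'$ by $\omega$.
>
> **Walk**$(j,J)$, within this call of Add.
>
> If $j=0$, evaluate $\widehat f_{i,J}$ on the first $b_J$ entries of $Q'$, and add the result to positions $a+1,\dots,a+b_i$ of $Q$.
>
> If $j>0$, first run $\mathrm{Walk}(j-1,J)$. Then, if $J\cup\{j\}$ is light, run
> $$\mathrm{Add}(j,Q',b_J);\qquad \mathrm{Walk}(j-1,J\cup\{j\});\qquad \mathrm{Add}(j,Q',b_J).$$

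We prove the specification of Add by induction on $i$. The inner calls of Add have smaller indices, so they are correct, and in particular they restore $Q$. In characteristic 2, the second call of each pair undoes the first. Thus Walk restores $Q'$.

For each $\omega$, the case $j=0$ is reached exactly once for each light $J\subseteq\{1,\dots,i-1\}$. At that moment the first $b_J$ entries of $Q'$ are $\omega\tau+x_J$, where $\tau$ is their content at the start of the call of Add. By (3) and (2), the total added to $Q$ is $x_i$.

*Space.* The arrays occupy $O(w\log(w+1))$ bits. The evaluation of $\widehat f_{i,J}$ calls neither Add nor Walk, so one work area serves all these evaluations.

A call $\mathrm{Walk}(j,\cdot)$ invokes either $\mathrm{Walk}(j-1,\cdot)$ or $\mathrm{Add}(j,\cdot,\cdot)$, and the latter invokes $\mathrm{Walk}(j-1,\cdot)$. The indices of Walk therefore decrease strictly along the entire stack, including across calls of Add. The stack has $O(t)$ frames.

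The set $J$ is not stored in a frame. It is read from the return addresses of the Walk frames that belong to the current call of Add. Each frame then needs only $O(\log(t+w))$ bits.

Running $\mathrm{Add}(t,Q,0)$ on two zero arrays computes $x_t$ within the stated space. ∎
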